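# PoLaR: The Minimax Price of an Unknown Convex Hitting Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A player tracks a random walk $v_t\in\mathbb R^d$, pays $f(x_t-v_t)+\frac12\|x_t-x_{t-1}\|^2$ per round, and sees only noisy values of the unknown hitting cost $f$. Bhuyan, Mukherjee and Wierman obtained sublinear dynamic regret for quadratic $f$. We determine the minimax regret for convex costs of at most quadratic growth and polynomial conditioning, against the optimal online policy that knows $f$. When the increments are Gaussian or have independent coordinates, it is
$$\Theta\big(T\min\{1,\theta\}\big),\qquad \theta=\log^2 d/\log T,$$
for all horizons from a fixed polynomial in $d$ to $\exp(d^{1/6})$. The optimal competitive ratio is $e^{\Theta(\theta)}$, and it is $1+\Theta(\theta)$ for even costs and Gaussian increments. The lower bounds are information-theoretic and apply to every algorithm. For general increment laws, regret remains linear throughout this range, so the distribution-agnostic guarantees for quadratics do not extend to convex costs.

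## 1 Introduction

Many controllers follow a moving set point, pay for moving, and do not know what a given tracking error will cost. Bhuyan, Mukherjee and Wierman [1] introduced a model of this situation. The minimizer of the hitting cost is revealed in each round, but its shape must be learned from noisy bandit feedback in an unbounded action space. For quadratic costs, they give regret bounds of order $T^{1/2}$ at full rank and $T^{2/3}$ otherwise. Their bounds depend on the law of the drift only through its covariance.

Quadratic costs are special. They have $O(d^2)$ parameters, and their optimal policy is linear and independent of the drift law [2]. None of this survives when overshooting and undershooting are priced differently, or when the cost is the worst of many violations. This raises the question behind the model:

> *How much does a player lose by not knowing a convex hitting cost, compared with the best online policy that knows it?*

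**Challenges.**

*(i) No small model.* Both the cost and the optimal policy are nonparametric functions on $\mathbb R^d$. Estimating either on a grid takes exponentially many rounds.

*(ii) No hidden minimizer.* Bandit lower bounds usually conceal the best point. Here the minimizer is announced, and the player may probe at any scale. A hard instance must conceal a whole policy inside one convex function.

**Contributions.** Write $\theta=\log^2d/\log T$.

(a) *Minimax rates.* We prove the following bounds (Theorems 3 and 4).

| Hitting cost | Increments | Regret | Competitive ratio |
|---|---|---|---|
| convex | Gaussian, or independent coordinates | $\Theta(T\min\{1,\theta\})$ | $e^{\Theta(\theta)}$ |
| even and convex | Gaussian | $\Theta(T\min\{1,\theta\})$ | $1+\Theta(\theta)$ |
| even and convex | arbitrary i.i.d. | $\Theta(T)$ | $d^{\Omega(1)}$ |

In the first two rows, a small constant regret $\varepsilon$ per round takes $d^{\Theta(\log d/\varepsilon)}$ rounds. Quasi-polynomial exploration is both necessary and sufficient. At polynomial horizons, the price of not knowing a squared norm under Gaussian drift is a factor $\Theta(\log d)$.

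(b) *Analytical.* Our main construction is a random convex body whose cheap directions encode a high-degree polynomial map. Tracking cheaply requires predicting that map, and the player's own cost bounds the information it receives about it (Theorem 2).

(c) *Algorithmic.* One explore-then-exploit algorithm, PoLaR, attains both optimal ratios (Theorem 1). It does not know the drift law or the flat directions of $f$, and it never estimates $f$.

## 2 Model and Preliminaries

Let $x_0=v_0=0$. In round $t\le T$, the player sees $v_t$ and chooses $x_t\in\mathbb R^d$. Define the increment $\delta_t=v_t-v_{t-1}$, the lag $e_t=x_t-v_t$, and the move $u_t=e_t-e_{t-1}+\delta_t$. The total cost is
$$\mathrm{Cost}=\sum_{t=1}^T f(e_t)+\tfrac12\|u_t\|^2 .$$
Unmarked norms are Euclidean, and $c$, $C$ and $O(\cdot)$ refer to universal constants. One integer $D\ge d$ bounds all scales of the problem.

**Definition 1.** The **cost class** $\mathcal F_D$ consists of the convex $f:\mathbb R^d\to[0,\infty)$ with $f(0)=0$ such that:

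1. $f(\lambda e)\le\lambda^2f(e)$ for all $\lambda\ge1$.
2. $f\le D$ on the unit ball.
3. For some orthogonal projection $P$, we have $f(e)=f(Pe)$, and $f(e)\ge1$ whenever $\|Pe\|\ge D$.

We call $f$ *homogeneous* if $f(\lambda e)=\lambda^2f(e)$ for all $\lambda\ge0$.

The class contains $\frac12e^\top Ae$ for $A\succeq0$ of any rank with nonzero eigenvalues in $[2/D^2,2D]$. For suitable $D$, it also contains seminorms, asymmetric norms, their squares, and Huber losses. No smoothness is assumed.

**Definition 2.** In the **stochastic environment**, the $\delta_t$ are i.i.d. and centered, with $\mathbb E\|\delta_t\|^2\le1$. The drift is **regular** if $\delta_t$ is Gaussian with any covariance, or has independent coordinates with $\mathbb E|\delta_{t,i}|^3\le D$.

**Definition 3.** Under **bandit feedback**, the player observes $y_t=f(e_t)+\eta_t$ with $|\eta_t|\le D$. The noise does not anticipate future increments or future coins of the player. The player is told which of two cases holds:

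- *Centered noise:* $\eta_t$ has mean zero given everything up to the choice of $x_t$.
- *Adversarial noise:* $\eta_t$ is otherwise arbitrary, and $f$ is homogeneous.

**Definition 4.** Let $\mathrm{Cost}^*$ be the least expected cost of an online policy that knows $f$ and the drift law. The **dynamic regret** is $\mathbb E\,\mathrm{Cost}-\mathrm{Cost}^*$. An algorithm is **$\Gamma$-competitive** on a class if, on every instance in it,
$$\mathbb E\,\mathrm{Cost}\le\Gamma\,(\mathrm{Cost}^*+T/D).$$

The benchmark is that of [1]. The term $T/D$ accommodates instances whose optimal cost is nearly zero. Following the minimizer, $x_t=v_t$, costs at most $T/2$ in expectation, so $\mathrm{Cost}^*\le T/2$.

## 3 Algorithms and Regret Guarantees

### 3.1 The PoLaR Algorithm

PoLaR (Polynomial Lag Rule) learns the lag as a function of the last $\tau$ increments. Set
$$k=\Big\lfloor\frac{\log T}{1200\log D}\Big\rfloor,\quad \tau=D^4,\quad H=D^7,\quad \sigma=D^{-3},\quad h=D^{-5},\quad R=D^{52k},\quad N=R^{14}.$$
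Let $\gamma=1$ under centered noise and $\gamma=R$ under adversarial noise. We have not optimized the exponents.

Tile $[-H,H)$ by $q=2D^{10}$ intervals of length $\sigma$. For each scalar coordinate $w$ of $(\delta_{t-\tau+1},\dots,\delta_t)$, its *atoms* are the $q$ interval indicators and the value $w/H$ clipped to $[-1,1]$. The constant $1$ is also an atom. Let $\phi_t$ be the vector of all ordered products of $k$ atoms. It has at most $D^{16k}$ entries, each in $[-1,1]$.

> **Algorithm 1: PoLaR.** Set $B_1=0$.
>
> **Exploration.** For $i=1,\dots,N$, take a fresh block of $\tau+1$ rounds.
> 1. Follow the minimizer in its first $\tau$ rounds.
> 2. In its last round $t$, draw $s_i$ uniformly from the unit sphere and play $x_t=v_t+\gamma(B_i\phi_t+hs_i)$.
> 3. Compute $\widehat\nabla_i=\dfrac{d\,y_t}{h\gamma^2}\,s_i\phi_t^\top+\big(B_i(\phi_t-\phi_{t-1})+\delta_t\big)(\phi_t-\phi_{t-1})^\top$.
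> 4. Let $B_{i+1}$ be the projection of $B_i-R^{-11}\widehat\nabla_i$ onto $\{\|B\|_F\le R\}$.
>
> **Exploitation.** Put $\bar B=\frac1N\sum_{i\le N}B_i$. Follow the minimizer for one more block, then play $x_t=v_t+\bar B\phi_t$.

As in [1], the factor $\gamma$ lifts the signal above adversarial noise. The gradient estimate is that of Flaxman, Kalai and McMahan [9].

**Theorem 1.** *There are universal $C,D_0$ such that the following holds. Let $D\ge\max\{d,\log T,D_0\}$, $T\ge D^{1200}$ and $\theta_D=\log^2D/\log T$. On $\mathcal F_D$ with regular drift, PoLaR is $e^{C\theta_D}$-competitive. If $f$ is even and the drift is Gaussian, it is $(1+C\theta_D)$-competitive.*

If $\theta_D\le1$, the regret is therefore $O(T\theta_D)$, because $1/D\le\theta_D$. For a fixed instance and $D=\lceil\log T\rceil$, this is $o(T)$ as $T\to\infty$.

### 3.2 Regret Lower Bounds

In the next two theorems, $d$ exceeds a universal constant and $d\le T\le\exp(d^{1/6})$. The noise is centered with $|\eta_t|\le1$, and the costs are homogeneous. The instances are thus admissible in both cases of Definition 3. Algorithms may be randomized, computationally unbounded, and informed of the drift law.

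**Theorem 2.** *There is a Gaussian drift such that, for every algorithm:*

*(a) some $f\in\mathcal F_d$ has $\mathbb E\,\mathrm{Cost}\ge e^{c\theta}(\mathrm{Cost}^*+T/d)$;*

*(b) some squared norm $f\in\mathcal F_d$ has $\mathbb E\,\mathrm{Cost}\ge(1+c\theta)(\mathrm{Cost}^*+T/d)$ and regret at least $cT\min\{1,\theta\}$.*

Some restriction on the drift in Theorem 1 is necessary, even for bounded increments.

**Theorem 3.** *There is a symmetric increment law supported on unit vectors such that, for every algorithm, some squared norm $f\in\mathcal F_d$ has*
$$\mathbb E\,\mathrm{Cost}\ge T/7,\qquad \mathrm{Cost}^*\le Td^{-1/30}.$$

### 3.3 Minimax Rates

**Theorem 4.** *Let $D=d$ be large and $d^{1200}\le T\le\exp(d^{1/6})$. On $\mathcal F_d$ with regular drift, the minimax regret is $\Theta(T\min\{1,\theta\})$ and the optimal competitive ratio is $e^{\Theta(\theta)}$. For even costs with Gaussian drift, the minimax regret has the same order and the optimal ratio is $1+\Theta(\theta)$.*

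*Proof.* Combine Theorems 1 and 2. For the regret upper bound when $\theta>1$, follow the minimizer. ∎

The same holds when $D$ is any fixed power of $d$ and $T\ge D^{1200}$, with constants depending on that power.

## 4 Regret Analysis by Polynomial Degree

### 4.1 Proof Sketch

In $T$ rounds, a player can learn polynomials in the increments up to degree about $k\asymp\log T/\log d$. Discarding higher degrees of the optimal policy costs a factor governed by $\log d/k\asymp\theta$. The upper bound shows that nothing more is lost, and the lower bound shows that this loss is unavoidable.

For the upper bound, a *rule* is a square-integrable map $\Phi$ from $\tau$ increments to $\mathbb R^d$. Write
$$\Phi_t=\Phi(\delta_{t-\tau+1},\dots,\delta_t),\quad U_t=\Phi_t-\Phi_{t-1}+\delta_t,\quad J(\Phi)=\mathbb E\big[f(\Phi_t)+\tfrac12\|U_t\|^2\big].$$
Appendix A proves the following under the hypotheses of Theorem 1.

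**Proposition 1 (memory).** *Some rule $\Phi$ has $J(\Phi)\le \mathrm{Cost}^*/T+O(D^{-2})$ and $\|\Phi\|_{L^2}\le2D^2$.*

**Proposition 2 (degree).** *For this $\Phi$, there is $B^*$ with $\|B^*\|_F\le R$ and*
$$\sqrt{J(B^*\phi)}\le\sqrt{\Gamma J(\Phi)}+O(D^{-2}),\qquad\Gamma=D^{14/k}.$$
*For even $f$ and Gaussian drift, one may instead take $\Gamma=C(1+\log D/k)$.*

**Proposition 3 (learning).** *For every $B^*$ with $\|B^*\|_F\le R$, PoLaR has*
$$\mathbb E\,\mathrm{Cost}\le T\big(\sqrt{J(B^*\phi)}+O(D^{-2})\big)^2+O(T/D^2).$$

*Proof of Theorem 1.* Since $J(\Phi)\le1\le\Gamma$, the propositions give $\mathbb E\,\mathrm{Cost}\le\Gamma(\mathrm{Cost}^*+O(T/D^2))$. Also $\log D/k\le2400\,\theta_D$. In the even Gaussian case, use the first value of $\Gamma$ when $\theta_D\le1$ and the second otherwise. ∎

### 4.2 Main Analytical Contribution: Proof of Theorem 2

Fix
$$n=\lceil d^{1/2}\rceil,\quad m=d-n,\quad S=d^{1/20},\quad \epsilon=d^{-1/6},\quad\beta=d^{-1/4},\quad r=d^{-1/3}.$$
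Split the lag as $e=(z,w)\in\mathbb R^n\times\mathbb R^m$. The drift will lie in the first block. We build a cost in which the right choice of $w$ reduces the price of $z$ by a factor $M^2$, while a learner cannot find that choice.

**Step 1: the random cost.** The construction takes as input:

- a set $\mathcal N$ of at most $(3d)^n$ unit vectors in $\mathbb R^n$;
- a number $M\in[1,2S]$;
- vectors $a(g),b(g)$ of norm at most $1$ in a finite-dimensional Euclidean space $\mathcal H$, satisfying

$$M\langle g,g'\rangle+S\langle b(g),a(g')\rangle\le1\qquad(g,g'\in\mathcal N).\tag{1}$$

In the *even version*, we require (1) with an absolute value on the left.

Let $G:\mathcal H\to\mathbb R^m$ have independent $N(0,1/m)$ entries. Let $\mathcal G$ be the event that $G$ preserves all inner products among the vectors $a(g),b(g)$, including squared norms, to within $\epsilon/S$. By Bernstein's inequality, each pair fails with probability at most $2e^{-cm\epsilon^2/S^2}$. Since $m\epsilon^2/S^2\asymp d^{17/30}\gg n\log d$, we have $\mathbb P(\mathcal G)\ge1/2$. From now on, $G$ is conditioned on $\mathcal G$. In particular, $\|Ga(g)\|,\|Gb(g)\|\le2$.

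Let $K$ be the convex hull of the ball of radius $r$ and the points $(g,\beta Ga(g))$, $g\in\mathcal N$. In the even version, include their negatives. With $\|\cdot\|_K$ the gauge of $K$, define
$$f(e)=\|e\|_K^2/(4M^2).$$
Checking the generators of $K$ gives
$$\|z\|\le\|e\|_K,\qquad\|w\|\le2\beta\|e\|_K,\qquad\|e\|_K\le\|e\|/r.\tag{2}$$
Thus $f\in\mathcal F_d$, with $P=I$. It is homogeneous, and in the even version it is a squared norm.

For every $g\in\mathcal N$, we also have
$$M\langle g,z\rangle+\frac S\beta\langle Gb(g),w\rangle\le(1+\epsilon)\|e\|_K.\tag{3}$$
Indeed, on the generating points the left side is at most $1+\epsilon$, by (1) and $\mathcal G$. On the ball it is at most $r(2S+2S/\beta)\le1$.

The feedback is $y_t=\lfloor f(e_t)+\upsilon_t\rfloor$, with $\upsilon_t$ independent and uniform on $[0,1)$. This noise is centered and bounded by $1$.

**Step 2: a cheap player learns little.** Expectations of the learner's quantities now include the draw of $G$. The next lemma says that, along sufficiently varied directions, the learner faces the undiscounted cost $\frac14\|z\|^2$.

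**Lemma 1.** *Suppose $\mathbb E\,\mathrm{Cost}\le T/4$. Let $g_t\in\mathcal N$ and $\alpha_t\in[0,1]$ be functions of the whole drift path. Suppose the Gram matrix of the vectors $b_t=\alpha_tb(g_t)$ always has operator norm at most $3n$. Then*
$$\mathbb E\sum_t\alpha_t\langle g_t,z_t\rangle\le2\,\mathbb E\sum_t\alpha_t\sqrt{f(e_t)}+2\epsilon T.$$

*Proof.* The cost bound and (2) give
$$\mathbb E\sum_t\|z_t\|^2\le M^2T,\qquad\mathbb E\sum_t\|w_t\|^2\le4\beta^2M^2T.\tag{4}$$
Put $Z=\sum_tw_tb_t^\top$. Then $\sum_t\langle Gb_t,w_t\rangle=\langle G,Z\rangle_F$, and the Gram bound gives
$$\mathbb E\|Z\|_F^2\le3n\,\mathbb E\sum_t\|w_t\|^2\le12n\beta^2M^2T.$$

Condition on the drift, the $\upsilon_t$ and the player's coins, all of which are independent of $G$. The transcript $Y=(y_1,\dots,y_T)$ is then a function of $G$, and $Z$ is a function of $Y$. Let $\pi$ be the conditional law of $Y$.

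For a standard normal $X$ and an event $A$, Jensen's inequality applied to $e^{\lambda X}$ gives $|\mathbb E[X\mid A]|\le\sqrt{2\log(1/\mathbb P(A))}$. The event $\{Y=y\}\cap\mathcal G$ has unconditioned Gaussian measure at least $\pi(y)/2$, and $Z$ is constant on it. Hence
$$|\mathbb E\langle G,Z\rangle_F|\le\mathbb E\Big[\|Z\|_F\sqrt{\tfrac2m\log\tfrac2{\pi(Y)}}\Big].$$

Compare $\pi$ with the probability mass function $\prod_t2^{-y_t-1}$ on nonnegative integer sequences. Nonnegativity of relative entropy, together with $\mathbb Ey_t=\mathbb Ef(e_t)$, gives
$$\mathbb E\log\frac2{\pi(Y)}\le\Big(1+T+\mathbb E\sum_ty_t\Big)\log2\le T.$$
This holds however large the individual probes are. By Cauchy–Schwarz,
$$\frac S{\beta M}|\mathbb E\langle G,Z\rangle_F|\le ST\sqrt{24n/m}\le\epsilon T.$$
Finally, multiply (3) at $(g_t,e_t)$ by $\alpha_t/M$ and sum. Use $\|e_t\|_K/M=2\sqrt{f(e_t)}$ and $2\,\mathbb E\sum_t\sqrt{f(e_t)}\le T$. ∎

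**Step 3: placing the discount in high degrees.** In this subsection, let $k$ be the least even integer with $k\ge8\log T/\log d$. Then $n^{-k/4}\le1/T$ and $(\log S)/k\asymp\theta$. Appendix B proves the following.

**Lemma 2.** *For large $S$ and even $k\ge2$, there are polynomials $p(\rho)=M\rho+\sum_{j\ge k}c_j\rho^j$ with $\sum_j|c_j|\le S$ of each of these kinds:*

*(a) $p\le1$ on $[-1,1]$ and $M=S^{1/k}$;*

*(b) $|p|\le1$ on $[-1,1]$ and $M\ge1+c(\log S)/k$.*

Take either polynomial. The bound $p(1)\le1$ gives $M\le2S$. Let $\mathcal N$ be a $1/d$-net of the unit sphere in $\mathbb R^n$ of size at most $(3d)^n$. Following Krivine's tensor construction [16], set
$$a(g)=\bigoplus_j\sqrt{|c_j|/S}\;g^{\otimes j},\qquad b(g)=\bigoplus_j\operatorname{sgn}(c_j)\sqrt{|c_j|/S}\;g^{\otimes j}.$$
The left side of (1) equals $p(\langle g,g'\rangle)$. So Step 1 applies, in its even version for (b). Moreover,
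$$|\langle b(g),b(g')\rangle|\le|\langle g,g'\rangle|^k.\tag{5}$$
Let $\delta_t\sim N(0,I_n/n)$ in the first block.

**Step 4: the informed player.** Consider the policy
$$z_t=\frac M{M+1}(z_{t-1}-\delta_t),\qquad w_t=\beta\|z_t\|\,Ga(g),$$
where $g\in\mathcal N$ is nearest to $z_t/\|z_t\|$. The triangle inequality and (2) give $\|e_t\|_K\le(1+\frac1{dr})\|z_t\|\le(1+\epsilon)\|z_t\|$.

We have $\mathbb E\|z_t\|^2\le M^2/(2M+1)$. The move in the first block is $-z_t/M$. The expected switching cost in the second block is at most $4\beta^2M=O(\epsilon/M)$ per round. Since also $1/d=O(\epsilon/M)$, every $G\in\mathcal G$ satisfies
$$\mathrm{Cost}^*+\frac Td\le(1+O(\epsilon))\,\frac{3T}{4(2M+1)}.\tag{6}$$

**Step 5: the learner.** We show that every algorithm has
$$\mathbb E\,\mathrm{Cost}\ge T/4-2\epsilon T.\tag{7}$$
We may assume $\mathbb E\,\mathrm{Cost}\le T/4$. Define $z_0^*=0$ and $z_t^*=\frac12(z^*_{t-1}-\delta_t)$. Then
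$$\tfrac14\le\mathbb E\|z_t^*\|^2\le\tfrac13,\qquad0\le\mathbb E\langle z_s^*,z_t^*\rangle\le2^{-|s-t|}.$$

The $n$ coordinate processes of $z^*$ are independent and Gaussian. By Bernstein's inequality, each $\langle z_s^*,z_t^*\rangle$ is within $n^{-1/4}/20$ of its mean, except with probability $2e^{-c\sqrt n}$. Since $\sqrt n\gg\log T$, all these bounds hold on an event $\mathcal A$ of probability at least $1-d^{-2}$.

Let $g_t\in\mathcal N$ be nearest to $z_t^*/\|z_t^*\|$, and put $\alpha_t=\|z_t^*\|\mathbf 1_{\mathcal A}$. On $\mathcal A$, we have $\frac15\le\|z_t^*\|^2\le1$, and $|\langle g_s,g_t\rangle|\le n^{-1/4}$ whenever $|s-t|\ge n$. By (5), every absolute row sum of the Gram matrix is at most $2n+Tn^{-k/4}\le3n$. Thus Lemma 1 applies.

Since $\mathbb E\|z_t^*\|^4\le1$, we have $\|\alpha_tg_t-z_t^*\|_{L^2}\le2d^{-1/2}$. By (4), replacing $\alpha_tg_t$ with $z_t^*$ in Lemma 1 changes its left side by at most $2d^{-1/2}MT\le\epsilon T$. Using $\|z_t^*\|\sqrt{f(e_t)}\le f(e_t)+\frac14\|z_t^*\|^2$, we obtain
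$$\mathbb E\sum_tf(e_t)\ge\sum_t\Big(\tfrac12A_t-\tfrac14\mathbb E\|z_t^*\|^2\Big)-\tfrac32\epsilon T,\qquad A_t:=\mathbb E\langle z_t^*,z_t\rangle.$$

For the switching cost, use
$$\tfrac12\|u_t\|^2\ge-\langle z_t^*,z_t-z_{t-1}+\delta_t\rangle-\tfrac12\|z_t^*\|^2.$$
The increment $\delta_t$ is independent of $(z_{t-1},z_{t-1}^*)$. Therefore
$$\tfrac12\mathbb E\|u_t\|^2\ge-A_t+\tfrac12A_{t-1}+\tfrac12-\tfrac12\mathbb E\|z_t^*\|^2.$$
When the two bounds are added, the terms $A_t$ telescope:
$$\mathbb E\,\mathrm{Cost}\ge\frac T2-\frac34\cdot\frac T3-\frac12A_T-\frac32\epsilon T.$$
By (4) and $T\ge d$, we have $A_T\le M\sqrt T\le\epsilon T$. This proves (7).

**Conclusion.** Some fixed $G\in\mathcal G$ satisfies (7). For its cost function, (6) gives
$$\frac{\mathbb E\,\mathrm{Cost}}{\mathrm{Cost}^*+T/d}\ge(1-O(\epsilon))\frac{2M+1}3,\qquad\mathbb E\,\mathrm{Cost}-\mathrm{Cost}^*\ge\frac{(M-1)T}{2(2M+1)}-O(\epsilon T).$$
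The errors are negligible because $\epsilon\le\min\{1,\theta\}/\log^2d$. Part (a) follows from Lemma 2(a) and $(2M+1)/3\ge M^{2/3}$. Part (b) follows from Lemma 2(b). ∎

### 4.3 Proof of Theorem 3

Let $\mathcal N$ consist of $\lceil e^{3d^{1/6}}\rceil\ge T^3$ antipodal pairs of unit vectors in $\mathbb R^n$, with $|\langle g,g'\rangle|\le n^{-1/4}$ unless $g'=\pm g$. A random choice works, since each constraint fails with probability at most $2e^{-\sqrt n/2}$.

Assign orthonormal vectors $a(g)$ to the pairs, with $a(-g)=-a(g)$. Put $b=-a$ and $M=S$. The left side of (1) vanishes when $g'=\pm g$. Otherwise its absolute value is at most $Sn^{-1/4}\le1$. Use the even version of Step 1, and let $\delta_t$ be uniform on $\mathcal N$.

*The informed player.* Let $\omega=M^{-2/3}=d^{-1/30}$ and play
$$e_t=(1-\omega)\big(e_{t-1}-(\delta_t,\beta Ga(\delta_t))\big).$$
Then $\|e_t\|_K\le1/\omega$. The move in the first block is $-\omega(z_{t-1}-\delta_t)$, whose second moment is at most $\omega$. The move in the second block has norm at most $4\beta$. The expected cost per round is at most
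$$\frac1{4M^2\omega^2}+\frac\omega2+8\beta^2\le d^{-1/30}.$$

*The learner.* We may assume $\mathbb E\,\mathrm{Cost}\le T/4$. Take $g_t=-\delta_t$, and let every $\alpha_t$ be the indicator that no antipodal pair is drawn twice. This event has probability at least $1-1/d$, and the Gram matrix is $I$ or $0$. Lemma 1 and (4) give
$$-\mathbb E\sum_t\langle\delta_t,z_t\rangle\le2\,\mathbb E\sum_t\sqrt{f(e_t)}+3\epsilon T.$$
On the other hand, $\mathbb E\|u_t\|\ge\mathbb E\langle\delta_t,z_t-z_{t-1}+\delta_t\rangle=1+\mathbb E\langle\delta_t,z_t\rangle$. By Cauchy–Schwarz,
$$(1-3\epsilon)T\le\mathbb E\sum_t\big(\|u_t\|+2\sqrt{f(e_t)}\big)\le\sqrt{6T\,\mathbb E\,\mathrm{Cost}}.$$
So $\mathbb E\,\mathrm{Cost}\ge T/7$ on average over $G$, and hence for some fixed $G$. ∎

## 5 Related Works

### 5.1 Online Algorithms with Switching Costs

When each hitting cost is revealed before the decision, optimal competitive ratios against the hindsight optimum are known under strong convexity [3] and quadratic growth [4]. The optimal online policy for quadratic costs and martingale minimizers is given in [2]. The closest work is [1], whose protocol and benchmark we use.

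***Key distinction.*** Our unknown cost is nonparametric. Our lower bounds cover all algorithms, whereas the one in [1] concerns linear interpolation rules. The quadratic results allow general martingales and give faster rates. Theorems 2 and 3 show that neither feature carries over to our class in the stated range of horizons.

### 5.2 Bandit Optimization and Control

Bandit convex optimization has regret polynomial in $d$ and of order $\sqrt T$ against a fixed point [10]. Rajaraman and Han [11] prove lower bounds for that problem by hiding a linear map between two blocks of coordinates. Our construction has a related geometry, with a nonlinear map that must be predicted afresh as the target moves.

Bandit control [6, 7] competes with linear controllers through the disturbance-action parametrization of [5]. Polynomial disturbance-feedback policies appear in Bertsimas, Iancu and Parrilo [8].

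***Key distinction.*** We compete with all online policies. This changes the required number of rounds from polynomial to quasi-polynomial.

### 5.3 Convex Geometry and Information

The upper bound uses standard noise operators [18]. Its even case adapts the Bourgain–Milman proof [13] of Pisier's inequality [12]; see also [14]. Bourgain [15] proved that inequality sharp by a random construction, and [14] notes a variant using Chebyshev polynomials. Those examples are the ancestors of our body $K$. The entropy estimate in Lemma 1 is of the type used by Russo and Zou [17].

***Key distinction.*** The geometric results concern projection onto degree one for a known norm. We need the trade-off at every degree, and a lower bound for adaptive learners whose policies need not be polynomials.

## 6 Concluding Remarks

For regular drift, the single quantity $\log^2d/\log T$ determines the price of an unknown convex hitting cost in high dimension. The results are asymptotic, and the constants in PoLaR are far from practical. We leave open the minimax rate beyond $T=\exp(d^{1/6})$, the best exponent in Theorem 3, and the ratio for even costs under non-Gaussian product drift.

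## Appendix A. Analysis of PoLaR

Definition 1 and convexity imply
$$f(e)\le D(\|e\|+\|e\|^2),\qquad\|Pe\|\le D(1+f(e)).\tag{8}$$
For random vectors $X,U$, put $\Lambda(X,U)=\big(\mathbb E[f(X)+\frac12\|U\|^2]\big)^{1/2}$. Convexity and the growth condition give $f(a+b)\le f(a)/s+f(b)/(1-s)$ for $0<s<1$, and the same holds for the squared norm. Taking expectations and optimizing over $s$ shows that $\Lambda$ is subadditive. By (8),
$$\|X\|_{L^2}=O(D^{-5}),\ \ \|U\|_{L^2}=O(D^{-2})\quad\Longrightarrow\quad\Lambda(X,U)=O(D^{-2}).\tag{9}$$

### A.1 Proof of Proposition 1

The dynamic program is
$$V_{T+1}=0,\qquad W_t(e)=f(e)+\mathbb EV_{t+1}(e-\delta),\qquad V_t(z)=\min_e\big\{W_t(e)+\tfrac12\|e-z\|^2\big\}.$$
These functions are finite and convex. The optimal lag $e_t$ is the proximal map of $W_t$ applied to $e_{t-1}-\delta_t$. Proximal maps are nonexpansive, so $e_t$ is $1$-Lipschitz in each increment.

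Let $T'=T-\tau+1$. For $0\le j\le\tau$, define
$$\psi_j(\xi_1,\dots,\xi_j)=\frac1{T'}\sum_{s=0}^{T-\tau}\mathbb E[e_{s+j}\mid\delta_{s+1}=\xi_1,\dots,\delta_{s+j}=\xi_j].$$
Each $\psi_j$ is $1$-Lipschitz in each argument. For independent increments $\xi_i$, the Efron–Stein inequality gives $\mathbb E\|\psi_j-\mathbb E\psi_j\|^2\le j$.

For $j\ge1$, the pair $(\psi_j,\ \psi_j-\psi_{j-1}+\xi_j)$ is an average of conditional expectations of $(e_{s+j},u_{s+j})$. Here we use that $e_{s+j-1}$ does not depend on $\delta_{s+j}$. By Jensen's inequality, this pair has $\Lambda^2\le\mathrm{Cost}^*/T'$.

Evaluate the $j$th pair at $(\delta_{t-j+1},\dots,\delta_t)$ and average over $j=1,\dots,\tau$. Call the result $(\Phi_t,U_t^\circ)$. By convexity, it obeys the same bound. The move of the rule $\Phi$ is
$$U_t=U_t^\circ+\tau^{-1}\big(\psi_0-\psi_\tau(\delta_{t-\tau},\dots,\delta_{t-1})\big).$$
Since $\mathbb EU_t=0$, we may center both terms. Centering does not increase $\|U_t^\circ\|_{L^2}$, and it leaves the second term with norm at most $\tau^{-1/2}$. Therefore
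$$\sqrt{J(\Phi)}\le\sqrt{\mathrm{Cost}^*/T'}+D^{-2},$$
which gives the cost bound.

Finally, subtract $(I-P)\mathbb E\Phi$ from $\Phi$. This changes neither cost. By (8) and Jensen's inequality, the new mean has norm at most $D(1+J(\Phi))\le2D$. The variance is at most $\tau$, so $\|\Phi\|_{L^2}\le2D^2$. ∎

### A.2 Proof of Proposition 2

**Noise operators.** For each kind of drift, we define a coarsened increment $\bar\delta_t$, an orthonormal family $\{\chi_\alpha\}$ with degrees $|\alpha|$, and a correlated copy $\delta'$ of the increment sequence.

*Gaussian drift.* Let $\bar\delta_t$ be the projection of $\delta_t$ onto the eigenspaces of its covariance with eigenvalue at least $\sigma^2$. Then $\mathbb E\|\delta_t-\bar\delta_t\|^2\le d\sigma^2$. Let the $\chi_\alpha$ be the normalized Hermite products in the standardized eigencoordinates of the $\bar\delta_t$. For $\rho\in[-1,1]$, obtain $\delta'$ by taking $\rho$-correlated copies of these coordinates and redrawing the others.

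*Independent coordinates.* For each coordinate, the likeliest interval has probability at least $1/(2q)$. Merge into it the complement of $[-H,H)$ and all intervals of probability below $D^{-30}$. Every resulting cell has probability at least $D^{-30}$. Let $\bar\delta_{t,i}$ be the conditional mean given the cell. Comparing it with an endpoint of the cell's original interval gives
$$\mathbb E(\delta_{t,i}-\bar\delta_{t,i})^2\le\sigma^2+4H^2qD^{-30}+4D/H=13D^{-6}.$$
For each coordinate, choose an orthonormal basis of functions of the cell that includes $1$. Let the $\chi_\alpha$ be their products, with $|\alpha|$ the number of nonconstant factors. For $\rho\in[0,1]$, obtain $\delta'$ by treating each coordinate independently: redraw it within its cell with probability $\rho$, and from its full law otherwise.

In both cases, $\|\delta_t-\bar\delta_t\|_{L^2}=O(D^{-2})$, and $\delta'$ has the law of $\delta$. The operator
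$$\mathsf T_\rho X:=\mathbb E[X(\delta')\mid\delta]=\sum_\alpha\rho^{|\alpha|}\,\mathbb E[X\chi_\alpha]\,\chi_\alpha$$
commutes with time shifts, maps rules to rules, and satisfies $\mathsf T_\rho\delta_t=\rho\bar\delta_t$. By Jensen's inequality, it does not increase the expectation of any convex function.

**General costs.** Take $\rho=D^{-7/k}$ and $\Psi=\rho^{-1}\mathsf T_\rho\Phi$. Then $\Psi_t-\Psi_{t-1}+\bar\delta_t=\rho^{-1}\mathsf T_\rho U_t$. The growth condition gives
$$\Lambda(\Psi_t,\ \Psi_t-\Psi_{t-1}+\bar\delta_t)^2\le\Gamma J(\Phi)\tag{10}$$
with $\Gamma=\rho^{-2}=D^{14/k}$. Degree $j$ is multiplied by $\rho^{j-1}$. This is at most $D^7$ for all $j$, and at most $D^{-7}$ for $j>k$.

**Even costs and Gaussian drift.** We use the following lemma, proved in Appendix B.

**Lemma 3.** *Let $1\le k\le\ell$ and $\rho_0=k/(10\mathrm e\ell)$. There is a signed measure $\lambda$ on $\{\rho_0\le|\rho|\le\frac12\}$ of total variation at most $2$, with $\int d\lambda=1$ and $\int\rho^j\,d\lambda=0$ for $k\le j\le\ell$.*

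Take $\ell=k+\lceil7\log_2D\rceil$ and $M=\lceil2/\rho_0\rceil=O(1+\log D/k)$.

First speed up the rule. Write $\delta_t=M^{-1/2}\sum_{i=M(t-1)+1}^{Mt}\xi_i$, where the $\xi_i$ are independent and have the same Gaussian law as $\delta_t$. Run $\Phi$ on $\xi$, and set
$$\widetilde\Phi_t=M^{-1/2}\,\mathbb E[\Phi_{Mt}(\xi)\mid\delta].$$
This is a rule. Its move $\widetilde U_t$ is $M^{-1/2}$ times the conditional expectation of a sum of $M$ moves of $\Phi$. Hence
$$\mathbb Ef(\sqrt M\,\widetilde\Phi)\le\mathbb Ef(\Phi),\qquad\|\widetilde U\|_{L^2}^2\le M\|U\|_{L^2}^2,\qquad\|\widetilde\Phi\|_{L^2}\le2D^2.$$

Now let $\Psi=\int\rho^{-1}\mathsf T_\rho\widetilde\Phi\,d\lambda$. Degree $j$ is multiplied by $\mu_j=\int\rho^{j-1}d\lambda$. We have $\mu_1=1$, $|\mu_0|\le M\le D^7$, $|\mu_j|\le2$ for $j\ge1$, and $|\mu_j|\le D^{-7}$ for $j>k$.

The measure $\rho^{-1}d\lambda$ has total variation at most $M$. Evenness, Jensen's inequality and the growth condition give
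$$\mathbb Ef(\Psi)\le\mathbb Ef(M\widetilde\Phi)\le M\,\mathbb Ef(\Phi).$$
Since $\mathbb E\widetilde U=0$, orthogonality gives $\|\Psi_t-\Psi_{t-1}+\bar\delta_t\|_{L^2}\le2\|\widetilde U\|_{L^2}$. So (10) holds with $\Gamma=4M$.

**Truncation and coefficients.** In either construction, deleting the degrees above $k$ changes $\Psi$ by at most $2D^{-5}$ in $L^2$. At most $D^{16k}$ basis functions remain, each with a coefficient of norm at most $D^{10}$. We expand them in atoms, using that the coefficient $\ell_1$ norm is submultiplicative.

For independent coordinates, a one-coordinate basis function is bounded by $D^{15}$. Its expansion in indicators and the constant therefore has $\ell_1$ norm at most $(2q+1)D^{15}\le D^{26}$.

For Gaussian drift, a standardized eigencoordinate is a linear form in the unclipped atoms $w/H$, with $\ell_1$ norm at most $H\sqrt d/\sigma\le D^{11}$. The normalized Hermite polynomial of degree $j\le k\le D$ has $\ell_1$ norm at most $\sqrt{j!}\le D^j$.

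So every remaining $\chi_\alpha$ has $\ell_1$ norm at most $D^{26k}$. We obtain a matrix $B^*$ whose column norms sum to at most $D^{16k+26k+10}\le R$.

In the Gaussian case, we must still clip. This matters only when some $|w|>H$. Each $w$ has variance at most $1$, so the squared $L^2$ error is at most
$$4R^2\sum_w\mathbb E\big[|w/H|^{2k};\ |w|>H\big]\le4R^2\sum_w\mathbb E|w/H|^{40k}\le4R^2D^5\Big(\frac{40k}{H^2}\Big)^{20k}\le D^{-10}.$$

In all cases, $\|B^*\phi-\Psi\|_{L^2}=O(D^{-5})$. The proposition follows from (9), (10) and subadditivity of $\Lambda$. ∎

### A.3 Proof of Proposition 3

Let $f_h(e)=\mathbb Ef(e+h\zeta)$, with $\zeta$ uniform in the unit ball. Let $J_h(B)$ be $J(B\phi)$ with $f_h$ in place of $f$. It is convex in $B$. Jensen's inequality and (9) give
$$J(B\phi)\le J_h(B)\le\big(\sqrt{J(B\phi)}+O(D^{-2})\big)^2.\tag{11}$$

We use the identity $\nabla f_h(e)=\frac dh\mathbb E[f(e+hs)s]$, for $s$ uniform on the unit sphere [9]. The increments of block $i$ are independent of the earlier history. Under centered noise, $\widehat\nabla_i$ is therefore conditionally unbiased for $\nabla J_h(B_i)$. Under adversarial noise, homogeneity gives
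$$y_t/\gamma^2=f(B_i\phi_t+hs_i)+\eta_t/\gamma^2.$$
Since $\|\phi_t\|\le D^{8k}$, the bias then has Frobenius norm at most $D^{7+8k}/R^2$.

We have $\|B_i\phi_t+hs_i\|\le R^2$, so (8) gives $\mathbb E\|\widehat\nabla_i\|_F^2\le R^{10}$. Projection is nonexpansive, so
$$\|B_{i+1}-B^*\|_F^2\le\|B_i-B^*\|_F^2-2R^{-11}\langle\widehat\nabla_i,B_i-B^*\rangle_F+R^{-22}\|\widehat\nabla_i\|_F^2.$$
Summing, taking expectations and using convexity gives
$$\mathbb EJ_h(\bar B)-J_h(B^*)\le\frac{R^{13}}{2N}+\frac1{2R}+\frac{2D^{7+8k}}R=O(D^{-2}).\tag{12}$$

Exploration, the waiting block and the first round after it take at most $R^{15}$ rounds. Their lags have norm at most $R^3$, so each costs at most $R^7$ in expectation. Their total cost is at most $R^{22}\le T/D^2$.

In every later round, $(\phi_t,\phi_{t-1},\delta_t)$ is independent of $\bar B$. The expected cost of that round is therefore $\mathbb EJ(\bar B\phi)$. Now apply (11) and (12). ∎

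## Appendix B. The Two Polynomial Lemmas

### B.1 Proof of Lemma 2

For (a), take $p(\rho)=M\rho-(M\rho)^k$ with $M=S^{1/k}$. If $M\rho\le1$, then $p\le1$ because $k$ is even. Otherwise $p\le0$.

For (b), put $L=\log S$, and let $\|\cdot\|_1$ denote the sum of absolute coefficients. Suppose $F$ is a polynomial with $0\le F\le1$ on $[-1,1]$, and $\rho^s$ divides $1-F$. Define the binomial tail
$$Q=\sum_{i>l}\binom{2l}iF^i(1-F)^{2l-i}.$$
It has three properties:

- $0\le Q\le\min\{1,2F\}$ on $[-1,1]$, by Markov's inequality.
- $\rho^{sl}$ divides $1-Q$.
- $\|Q\|_1\le(\|F\|_1+\|1-F\|_1)^{2l}$.

We take $p=M\rho\,Q$ with $sl\ge k$, so $p$ has the required form.

*Case $L\le100k$.* Let $l=\lfloor L/4\rfloor$, $s=2\lceil k/l\rceil$ and $F=1-\rho^s$. If $|\rho|\ge1-\frac1{4s}$, then $F\le\frac14$ and $Q\le\frac12$. Hence $|\rho|Q\le1-\frac1{4s}$ on all of $[-1,1]$. We may take $M=1+\frac1{4s}\ge1+cL/k$. Also $\|p\|_1\le2\cdot9^l\le S$.

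*Case $L>100k$.* Choose an odd integer $\nu\in[\frac L{16k},\frac L{8k}]$, and let $\mathrm{Ch}_\nu$ be the Chebyshev polynomial of degree $\nu$. Put
$$F=\big(\mathrm{Ch}_\nu(\rho)/(\nu\rho)\big)^2,\qquad s=2,\qquad l=k.$$
Since $\mathrm{Ch}_\nu(\sin x)=\pm\sin\nu x$, the polynomial $F$ is even, with $F(0)=1$, $0\le F\le1$ and $|\rho|F\le1/\nu$. So we may take $M=\nu/2\ge1+L/(64k)$. The Chebyshev recurrence gives $\|\mathrm{Ch}_\nu\|_1\le3^\nu$. Thus $\|p\|_1\le M\cdot27^{2k\nu}\le Le^{0.83L}\le S$ for large $S$. ∎

### B.2 Proof of Lemma 3

Let $p(\rho)=p_0+\sum_{j=k}^\ell p_j\rho^j$ and $A=\max_{[-1/2,1/2]}|p|$.

Bernstein's growth lemma states that a polynomial of degree at most $\ell$, bounded by $1$ on $[-1,1]$, has modulus at most $(|z|+\sqrt{|z|^2+1})^\ell\le e^{\ell|z|}$ at every $z\in\mathbb C$. Therefore $|p(z)|\le Ae^{2\ell|z|}$. Cauchy's estimate on the circle of radius $j/(2\ell)$ gives $|p_j|\le A(2\mathrm e\ell/j)^j$. For $|\rho|\le\rho_0$, it follows that
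$$|p(\rho)-p_0|\le A\sum_{j\ge k}5^{-j}\le A/4,$$
and hence $|p(\rho)|\le|p(\rho_0)|+A/2$.

Let $E=\{\rho_0\le|\rho|\le\frac12\}$. We have shown that $A\le\max_E|p|+A/2$, so $|p(0)|\le2\max_E|p|$. Thus $p\mapsto p(0)$ is a linear functional of norm at most $2$ on this subspace of $C(E)$. The Hahn–Banach and Riesz representation theorems provide the required measure $\lambda$. ∎
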